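# A Short Convergence Proof for Multi-Step Proximity Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Li, Shen, Xu and Zhang for multi-step proximity algorithms. The theorem concerns $\ell$-step iterations in $\mathbb{R}^d$, $\ell\ge 2$, of a weakly firmly nonexpansive operator that has a fixed-point. Under their Semi-Condition-M, the iterates converge after multiplication by the square root of a positive semi-definite matrix. Under their Condition-M, and for an everywhere defined operator, they converge to a fixed-point. Our proof cuts off the difference of two orbits after finitely many terms, extends it by zero, and applies one identity for the shift operator. No boundary terms have to be estimated, and the continuity assumption of the original theorem is not needed. Convergence of the proximity algorithms follows, under the original hypotheses, from the monotonicity of subdifferentials.

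## 1 Introduction

This paper is concerned with the convergence of the multi-step proximity algorithms of Li, Shen, Xu and Zhang [10]. These algorithms minimize a sum of two convex functions, one of which is composed with a matrix, as in total-variation image restoration. Their special cases include the Chambolle–Pock method [5] and the alternating split Bregman iteration [8].

An $\ell$-step algorithm of this class is specified by matrices $M_0,\dots,M_\ell$. The main result of [10] states that, if the steps are solvable and a primal-dual solution exists, then a hypothesis on these matrices, called Condition-M, guarantees convergence to a minimizer. A semi-definite variant gives convergence in a seminorm. The result is first established for an abstract class of operators [10, Theorems 4.5 and 4.6] and then applied to the algorithms [10, Theorem 5.3]. Its two-step case has since been used for multi-block problems [11] and for parameter selection [13].

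The proof in [10] is long. It sums an inequality over a finite range of indices, and every delayed term leaves remainders at both ends of that range. These are collected in double sums and estimated separately. Shorter arguments based on Lyapunov functions are available for one-step methods [4, 9] and for two-step methods in a positive definite metric [14, 15]. We know of no proof other than that of [10] for general $\ell$.

Our purpose is to prove the whole theorem without this bookkeeping. We extend a finite piece of the error sequence by zero, so that a delay becomes a unitary operator and summation by parts leaves no remainder. Condition-M then turns into a factorization, and the Cauchy–Schwarz inequality gives one estimate for the distance between any two orbits. Comparing an orbit with a fixed-point shows that it is bounded and that its steps tend to zero. Comparing it with its own tails shows that it converges. Truncation combined with positivity of a causal operator is a classical device in feedback theory [7], and has close relatives in the stability theory of multi-step methods [1, 6, 16]. Our contribution is its application to Condition-M.

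The paper has six sections. Section 2 recalls the algorithms and rewrites them as inclusions. Section 3 proves the abstract theorem, and section 4 deduces convergence of the algorithms. Section 5 compares the argument with earlier ones, and section 6 concludes. No result of [10] is used. Numbered citations of [10] refer to the 2012 preprint, which is the version we have worked from.

## 2 The Optimization Problem and the Multi-Step Scheme

In this section we describe the iterative scheme and express it through a monotone operator.

Let $\Gamma_0(\mathbb{R}^d)$ be the class of proper lower semicontinuous convex functions on $\mathbb{R}^d$. Given $\varphi\in\Gamma_0(\mathbb{R}^n)$, $\psi\in\Gamma_0(\mathbb{R}^m)$ and an $m\times n$ matrix $B$, the problem is

$$\min\{\varphi(x)+\psi(Bx):x\in\mathbb{R}^n\}. \tag{1}$$

For $f\in\Gamma_0(\mathbb{R}^d)$ and a symmetric positive definite matrix $G$, let $\operatorname{prox}_{f,G}(x)$ be the minimizer of $u\mapsto f(u)+\frac12\langle u-x,G(u-x)\rangle$. We write $\partial f$ for the subdifferential of $f$ and $f^*\in\Gamma_0(\mathbb{R}^d)$ for its conjugate. We use two standard equivalences [3, Chapter 16]:

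$$x=\operatorname{prox}_{f,G}(x+G^{-1}y)\iff y\in\partial f(x)\iff x\in\partial f^*(y). \tag{2}$$

Fix symmetric positive definite matrices $P$ and $Q$ of orders $n$ and $m$. For $v=(x,y)\in\mathbb{R}^n\times\mathbb{R}^m$, set $\mathcal{T}(v):=(\operatorname{prox}_{\varphi,P}(x),\operatorname{prox}_{\psi^*,Q}(y))$, and let

$$R:=\operatorname{diag}(P,Q),\qquad S_B:=\begin{bmatrix}0&-B^\top\\ B&0\end{bmatrix},\qquad E:=I+R^{-1}S_B.$$

Given matrices $M_0,\dots,M_\ell$ of order $n+m$ and initial vectors $v^1,\dots,v^\ell$, the scheme of [10] is

$$v^{k+1}=\mathcal{T}\Big((E-R^{-1}M_0)v^{k+1}+R^{-1}\sum_{i=1}^{\ell}M_iv^{k-i+1}\Big),\qquad k\ge\ell. \tag{3}$$

We associate with it the set-valued operator

$$\mathcal{A}(v):=\big(\partial\varphi(x)\times\partial\psi^*(y)\big)-S_Bv.$$

**Lemma 2.1** *The following statements hold.*

*(i) $v=\mathcal{T}(Ev+R^{-1}a)$ if and only if $a\in\mathcal{A}(v)$.*

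*(ii) If $a\in\mathcal{A}(v)$ and $\tilde a\in\mathcal{A}(\tilde v)$, then $\langle v-\tilde v,a-\tilde a\rangle\ge0$.*

*(iii) If $0\in\mathcal{A}(x,y)$, then $x$ solves problem (1).*

*Proof:* Since $Ev+R^{-1}a=v+R^{-1}(S_Bv+a)$, Item (i) is (2) applied to each of the two components. Item (ii) holds because subdifferentials are monotone and $S_B$ is skew-symmetric. In Item (iii), we have $-B^\top y\in\partial\varphi(x)$ and, by (2), $y\in\partial\psi(Bx)$. Adding the two subgradient inequalities gives $\varphi(x')+\psi(Bx')\ge\varphi(x)+\psi(Bx)$ for every $x'\in\mathbb{R}^n$. □

## 3 Weakly Firmly Nonexpansive Operators

This section contains the abstract convergence theorem and its proof. We start from two definitions of [10]. Throughout, $\ell\ge2$ and $\mathcal{M}:=\{M_0,\dots,M_\ell\}$ is a family of real $d\times d$ matrices. We denote the null space of a matrix $H$ by $\mathcal{N}(H)$, its Moore–Penrose inverse by $H^\dagger$, and the Euclidean and spectral norms by $\|\cdot\|_2$.

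**Definition 3.1** *An operator $T:\mathbb{R}^{\ell d}\to2^{\mathbb{R}^d}$ is weakly firmly nonexpansive with respect to $\mathcal{M}$ if, whenever $w\in T(u_1,\dots,u_\ell)$ and $\tilde w\in T(\tilde u_1,\dots,\tilde u_\ell)$,*

$$\langle w-\tilde w,M_0(w-\tilde w)\rangle\le\sum_{i=1}^{\ell}\langle w-\tilde w,M_i(u_i-\tilde u_i)\rangle. \tag{4}$$

A vector $w$ is a *fixed-point* of $T$ if $w\in T(w,\dots,w)$. We call $\{w^k:k\ge1\}$ an *orbit* of $T$ if $w^{k+1}\in T(w^k,\dots,w^{k-\ell+1})$ for all $k\ge\ell$. A fixed-point gives a constant orbit, and every tail of an orbit is again an orbit.

**Definition 3.2** *The family $\mathcal{M}$ satisfies Semi-Condition-M if*

*(i) $M_0=M_1+\dots+M_\ell$,*

*(ii) $M_1=\dots=M_{\ell-1}$,*

*(iii) $H:=M_0+M_\ell$ is symmetric positive semi-definite,*

*(iv) $\mathcal{N}(H)\subseteq\mathcal{N}(M_\ell)\cap\mathcal{N}(M_\ell^\top)$,*

*(v) $K:=(H^\dagger)^{1/2}M_\ell(H^\dagger)^{1/2}$ has norm $\kappa:=\|K\|_2<\frac12$.*

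*It satisfies Condition-M if, in addition, $H$ is positive definite.*

We assume Semi-Condition-M in the two lemmas below. The matrix $\Pi:=H^{1/2}(H^\dagger)^{1/2}$ is the orthogonal projection onto $\mathcal{N}(H)^\perp$, so Item (iv) gives $M_\ell=\Pi M_\ell\Pi=H^{1/2}KH^{1/2}$. Items (i)–(iii) then yield $M_i=H^{1/2}A_iH^{1/2}$ for $0\le i\le\ell$, where

$$A_0:=I-K,\qquad A_1=\dots=A_{\ell-1}:=\frac{I-2K}{\ell-1},\qquad A_\ell:=K. \tag{5}$$

Let $X$ be the space of finitely supported sequences $\mathbf{a}=\{a^k:k\in\mathbb{Z}\}$ in $\mathbb{R}^d$, with inner product $\langle\mathbf{a},\mathbf{b}\rangle:=\sum_k\langle a^k,b^k\rangle$ and norm $\|\cdot\|$. The shift $(U\mathbf{a})^k:=a^{k-1}$ is unitary on $X$. Matrices act on $X$ term by term and commute with $U$. We define

$$D_i:=I-U^i,\qquad L:=A_0-\sum_{i=1}^{\ell}A_iU^i.$$

The first lemma shows that $L$ is positive.

**Lemma 3.3** *For every $\mathbf{a}\in X$,*

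$$\frac{1-2\kappa}{2(\ell-1)}\|D_1\mathbf{a}\|^2\le\langle\mathbf{a},L\mathbf{a}\rangle\le4\|\mathbf{a}\|^2.$$

*Proof:* Since $D_iD_{\ell-i}=I-U^i-U^{\ell-i}+U^\ell$, equation (5) gives

$$(\ell-1)L=\sum_{i=1}^{\ell-1}\big(D_i-D_iKD_{\ell-i}\big). \tag{6}$$

The upper bound follows from $\|D_i\|\le2$ and $2+4\kappa\le4$. Because $U$ is unitary, we have $\langle\mathbf{a},D_i\mathbf{a}\rangle=\frac12\|D_i\mathbf{a}\|^2$ and $\|D_i^*\mathbf{a}\|=\|D_i\mathbf{a}\|$. Hence, by the Cauchy–Schwarz inequality,

$$(\ell-1)\langle\mathbf{a},L\mathbf{a}\rangle\ge\sum_{i=1}^{\ell-1}\Big(\tfrac12\|D_i\mathbf{a}\|^2-\kappa\|D_i\mathbf{a}\|\,\|D_{\ell-i}\mathbf{a}\|\Big)\ge\big(\tfrac12-\kappa\big)\sum_{i=1}^{\ell-1}\|D_i\mathbf{a}\|^2.$$

Keeping only the term $i=1$ gives the lower bound. □

The second lemma bounds the difference of two orbits by its first $\ell$ terms. We put $C:=8(\ell-1)/(1-2\kappa)$.

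**Lemma 3.4** *Let $T$ be weakly firmly nonexpansive with respect to $\mathcal{M}$, let $\{w^k\}$ and $\{\tilde w^k\}$ be orbits of $T$, and set $e^k:=H^{1/2}(w^k-\tilde w^k)$. Then, for all $N\ge\ell$,*

$$\|e^N\|_2^2+\sum_{k=2}^{N}\|e^k-e^{k-1}\|_2^2\le C\sum_{k=1}^{\ell}\|e^k\|_2^2. \tag{7}$$

*Proof:* Let $\mathbf{e}_N\in X$ have the entries $e^1,\dots,e^N$ at positions $1,\dots,N$ and zeros elsewhere. The $k$-th entry of $L\mathbf{a}$ involves only the entries of $\mathbf{a}$ at positions $k-\ell,\dots,k$. Therefore

$$\langle\mathbf{e}_N,L\mathbf{e}_N\rangle=\langle\mathbf{e}_\ell,L\mathbf{e}_\ell\rangle+\sum_{k=\ell+1}^{N}\Big\langle e^k,\,A_0e^k-\sum_{i=1}^{\ell}A_ie^{k-i}\Big\rangle.$$

Each term of the sum over $k$ is nonpositive, by (4) and $M_i=H^{1/2}A_iH^{1/2}$. Lemma 3.3 now gives $\|D_1\mathbf{e}_N\|^2\le C\|\mathbf{e}_\ell\|^2$. This implies (7), since the entries of $D_1\mathbf{e}_N$ at positions $2,\dots,N+1$ are $e^2-e^1,\dots,e^N-e^{N-1},-e^N$. □

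The convergence theorem follows by using (7) twice.

**Theorem 3.5** *Suppose that $\mathcal{M}$ satisfies Semi-Condition-M, and that $T:\mathbb{R}^{\ell d}\to2^{\mathbb{R}^d}$ is weakly firmly nonexpansive with respect to $\mathcal{M}$ and has a fixed-point. Let $\{w^k\}$ be an orbit of $T$.*

*(i) The sequence $\{H^{1/2}w^k\}$ converges.*

*(ii) If $\mathcal{M}$ satisfies Condition-M and $T(u)\ne\emptyset$ for all $u\in\mathbb{R}^{\ell d}$, then $\{w^k\}$ converges to a fixed-point of $T$.*

*Proof:* We begin with Item (i). Set $z^k:=H^{1/2}w^k$. Applying (7) to $\{w^k\}$ and a constant orbit shows that $\{z^k\}$ is bounded and that $z^k-z^{k-1}\to0$. Hence there are a vector $z$ and indices $k_1<k_2<\cdots$ such that

$$\lim_{j\to\infty}z^{k_j+r}=z\qquad\text{for every fixed } r\ge0. \tag{8}$$

Fix $s\ge0$ and $N\ge\ell$. We apply (7) to the tails $\{w^{s+k}:k\ge1\}$ and $\{w^{k_j+k}:k\ge1\}$ and let $j\to\infty$. By (8),

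$$\|z^{s+N}-z\|_2^2\le C\sum_{r=1}^{\ell}\|z^{s+r}-z\|_2^2.$$

The right-hand side does not depend on $N$, and by (8) it can be made arbitrarily small by the choice of $s$. Thus $z^k\to z$.

In Item (ii), the matrix $H$ is invertible, so $\{w^k\}$ converges to some $w$. Choose $\tilde w\in T(w,\dots,w)$. By (4),

$$\langle w^{k+1}-\tilde w,M_0(w^{k+1}-\tilde w)\rangle\le\sum_{i=1}^{\ell}\langle w^{k+1}-\tilde w,M_i(w^{k-i+1}-w)\rangle.$$

Letting $k\to\infty$ and writing $e:=H^{1/2}(w-\tilde w)$, we get $(1-\kappa)\|e\|_2^2\le\langle e,A_0e\rangle\le0$. Hence $w=\tilde w\in T(w,\dots,w)$. □

We end the section with two comments on the hypotheses.

First, Item (i) contains [10, Theorem 4.5], and Item (ii) is [10, Theorem 4.6] without its assumption that $T$ has a closed graph. The preprint prints "Semi-Condition-M" in the statement of Theorem 4.6. This is a misprint, since both the sentence introducing that theorem and its proof require $H$ to be positive definite. The printed version is false: for $d=1$, $\ell=2$, $M_0=M_1=M_2=0$ and $T(u_1,u_2)=\{-u_1\}$, all its hypotheses hold, yet $w^k=(-1)^k$ is an orbit.

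Second, the bound $\kappa<\frac12$ cannot be relaxed to $\kappa\le\frac12$ for any $\ell$. Take $d=1$, $M_0=M_\ell=\frac12$, all other $M_i=0$, and $T(u_1,\dots,u_\ell)=\{u_\ell\}$. Then $H=1$, $\kappa=\frac12$ and (4) holds, but every $\ell$-periodic sequence is an orbit.

## 4 Convergence Analysis of the Multi-Step Scheme

We now apply Theorem 3.5 to scheme (3). The outcome is [10, Theorem 5.3].

**Theorem 4.1** *Let $\varphi$, $\psi$, $B$, $P$ and $Q$ be as in section 2, and let $\ell\ge2$. Suppose that $\mathcal{T}\circ E$ has a fixed-point and that, for all $u_1,\dots,u_\ell\in\mathbb{R}^{n+m}$, the equation*

$$w=\mathcal{T}\Big((E-R^{-1}M_0)w+R^{-1}\sum_{i=1}^{\ell}M_iu_i\Big) \tag{9}$$

*has a solution $w$. Let $v^k=(x^k,y^k)$ be generated by (3) from arbitrary $v^1,\dots,v^\ell$.*

*(i) If $\mathcal{M}$ satisfies Semi-Condition-M, then $\{H^{1/2}v^k\}$ converges.*

*(ii) If $\mathcal{M}$ satisfies Condition-M, then $\{v^k\}$ converges to a fixed-point of $\mathcal{T}\circ E$, and $\{x^k\}$ converges to a solution of problem (1).*

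*Proof:* Let $T(u_1,\dots,u_\ell)$ be the set of solutions of (9). This set is always nonempty, and $\{v^k\}$ is an orbit of $T$. By Lemma 2.1(i),

$$w\in T(u_1,\dots,u_\ell)\iff\sum_{i=1}^{\ell}M_iu_i-M_0w\in\mathcal{A}(w).$$

Lemma 2.1(ii) is therefore exactly inequality (4) for $T$. Since $M_0=M_1+\dots+M_\ell$, the fixed-points of $T$ are the zeros of $\mathcal{A}$, and by Lemma 2.1(i) these are the fixed-points of $\mathcal{T}\circ E$. Both items now follow from Theorem 3.5, with Lemma 2.1(iii) giving the assertion about $\{x^k\}$. □

## 5 Relations with Existing Proofs

In this section we identify what the argument takes from earlier work and what it removes.

### 5.1 The Original Proof

The normalization (5) corresponds to equation (27) and Lemma 4.2 of [10]. The second-difference part of (6) is a factored form of equation (42) there. The idea of comparing an orbit with a convergent subsequence of itself also comes from [10, Theorem 4.5].

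The saving lies in [10, Lemmas 4.3 and 4.4]. There, the basic inequality is split into three sums, each is telescoped, and the resulting double sums of boundary terms are balanced by a free parameter. An auxiliary set of comparison points is then introduced, and the boundary terms are estimated again along a subsequence. Here, the zero extension makes the last error $e^N$ one more entry of $D_1\mathbf{e}_N$, so that Lemma 3.3 controls it together with the differences. Moreover, (7) holds for any two orbits and its right-hand side is a plain sum of squares. The limit can thus be taken directly in (7), without the auxiliary set.

### 5.2 Lyapunov Proofs for One and Two Steps

When $\ell=2$ and $M_2=0$, scheme (3) is a preconditioned proximal point method. This case is treated in [9] for primal-dual methods with definite matrices, and in [4, 12] for semi-definite matrices.

When $\ell=2$ and $H$ is positive definite, the scheme is a case of the method of Morin, Banert and Giselsson [15], with kernel $M_0$ and metric $H$. That method extends the forward-reflected-backward method of Malitsky and Tam [14]. Theorem 3.1 of [15] yields the corresponding case of Theorem 4.1(ii), and it is the simplest earlier proof of that case known to us. It constructs a Lyapunov function from a corrected iterate and a weighted residual, and verifies its decrease by a tuned Young inequality. In our proof, these steps are replaced by the identity $L=D_1-D_1KD_1$, and the same lines cover every $\ell$ and singular $H$. On the other hand, [14, 15] allow nonlinear terms and infinite-dimensional spaces, which we do not consider.

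### 5.3 Positivity Methods

Testing a causal operator on truncated signals is the standard argument of passivity theory [7]. For linear multi-step discretizations of differential equations, positivity conditions lead to energy estimates through the work of Dahlquist [6] and of Nevanlinna and Odeh [16]. Positivity of banded Toeplitz matrices is used for this purpose in [1]. Frequency-domain methods have also been applied to optimization algorithms with memory, under strong monotonicity [2]. Lemma 3.3 is a positivity statement of this type. Because of the explicit factorization (6), it requires neither the Fourier transform nor the construction of a Lyapunov matrix.

## 6 Conclusions

We have reproved the convergence theorems of [10] for every $\ell\ge2$, under both Condition-M and Semi-Condition-M, and without the continuity assumption on the operator. The proof consists of the factorization (6), the truncation that turns it into estimate (7), and one compactness argument.
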